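# Sharp Moment Bounds for Approximated Gaussian Process Dynamical Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gaussian process dynamical models (GPDMs) are used to simulate systems for which no parametric model is available. Exact sampling conditions on the whole simulated past. Beckers and Hirche therefore proposed to keep only the last $m$ transitions, and stated that a bounded mean and a bounded kernel give moments that are bounded uniformly in time, for every $m$. In this article, we determine the true worst-case size of these moments. Let $\kappa$ bound the variance, and let $\lambda\in[0,\kappa/2]$ bound the eigenvalues of the Gram matrices of $m+1$ successive points from below. For $2\le m\le\infty$, the largest possible $L^p$-deviation of a state component at time $t$ from the trained mean is, up to absolute constants,
$$\sqrt{\kappa\,\big(p+\min\{t,\;m^3\kappa/\lambda\}\big)}.$$
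For $m=1$, the minimum is replaced by $\ln\min\{t,\kappa/\lambda\}$. The case $\lambda=0$ shows that the earlier statement fails for every $m\ge1$. The case $\lambda>0$ gives time-uniform sub-Gaussian tails for every finite memory. It covers arbitrary feedback under process noise, and noise-free models with standard kernels under exciting inputs. The boundedness extends to unbounded means and kernels. Two analytical case studies illustrate the results.

## I. Introduction

Model-based control relies on simulations, and a simulation is of little use if the model creates growth of its own. For data-driven models, this is hard to rule out. Gaussian processes (GPs) are a popular class of such models because they quantify their uncertainty [2]. If the transition map of a system is a GP, its values at successive states are correlated, and marginalizing the map gives non-Markovian dynamics [3]. Ignoring this correlation can severely underestimate the uncertainty of a trajectory [4].

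One remedy is to draw approximate samples of the whole map [4], [5]. Another is the Gaussian process approximated state space model (GP-ASSM) of Beckers and Hirche [1], which conditions each step on the training data and on the last $m$ simulated transitions. It resembles the approximation of Vecchia [6], except that the sampled values determine the next sampling locations.

For the squared exponential kernel, boundedness is known for the mean dynamics [7] and for the memoryless stochastic model [8]. The most general statement we know of is [1, Theorem 1]. It asserts that a bounded mean and a bounded kernel imply a moment bound that does not depend on the time, the memory or the input. However, a model with memory can retain large draws and forget small ones, and we show that this selection destroys boundedness. A related effect is known for adaptive Gibbs samplers, which can fail to converge although each update preserves the target distribution [9]. It remains to find out how large the state can become and which property of the model keeps it bounded.

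**Contributions:** The contribution of this article is an answer to both questions that is sharp up to absolute constants. We prove a sub-Gaussian bound for every memory length and every causal input (Theorem 1). We then show that its dependence on the time, the memory, the moment order and the conditioning of the Gram matrices is optimal (Theorem 2). Under the hypotheses of [1, Theorem 1] alone, the worst-case size of the state is of order $1$, $\sqrt{\ln t}$ and $\sqrt t$ for $m=0$, $m=1$ and $m\ge2$, respectively. These rates are attained by scalar autonomous models with smooth kernels (Theorem 3). For finite memory, process noise or exciting inputs restore uniform boundedness, and the mean and the kernel may then be unbounded (Corollaries 1–3). The proof that the factor $m^3$ is necessary adapts a construction of Aptekarev, Denisov and Tulyakov [10] for orthogonal polynomials.

**Notation:** The Euclidean norm is $\|\cdot\|$, and $A^+$ is the pseudoinverse of $A$. We write $A\succeq B$ if $A-B$ is positive semidefinite. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants. We set $\kappa/0=\infty$. Results of [1] are numbered as in its arXiv version.

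Section II introduces the models. Section III contains the upper bounds and Section IV the matching lower bounds. Section V presents the case studies and a discussion.

## II. Preliminaries and Definitions

### A. Gaussian Process Models

Let $x_t\in\mathbb R^{n_x}$ be the state, $u_t\in\mathbb R^{n_u}$ the input, and $\xi_t=[x_t;u_t]$. The initial state is deterministic. An input is *causal* if $u_t$ is a measurable function of $t,x_0,\dots,x_t$. This includes open-loop signals, state feedback and dynamic controllers.

The components of the transition map have independent GP priors with kernel $k$. A common kernel is assumed only to simplify the notation. The training set consists of $n_{\mathcal D}$ inputs $X$, with Gram matrix $K$, and outputs with noise variance $\sigma_n^2>0$. Training gives a vector-valued mean $\mu$ and the kernel
$$k_{\mathcal D}(\xi,\xi')=k(\xi,\xi')-k(\xi,X)^\top(K+\sigma_n^2I)^{-1}k(\xi',X).$$
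If the prior mean is bounded and $k\le k_{\max}$, then $\mu$ is bounded and $k_{\mathcal D}(\xi,\xi)\le k_{\max}$.

### B. Approximated Models

Fix a memory length $m\in\{0,1,\dots,\infty\}$ and a process noise variance $\sigma_w^2\ge0$. Define the memory and the Gram array by
$$W_t=\{s\ge0:\ t-m\le s<t\},\qquad \Gamma_{st}=k_{\mathcal D}(\xi_s,\xi_t)+\sigma_w^2\mathbf 1\{s=t\}.$$
For a fixed component $i$, let $r_t=x_{t+1,i}-\mu_i(\xi_t)$. With $W=W_t$, the GP-ASSM is
$$r_t=\Gamma_{tW}\Gamma_{WW}^+r_W+\big(\Gamma_{tt}-\Gamma_{tW}\Gamma_{WW}^+\Gamma_{Wt}\big)^{1/2}z_t. \tag{1}$$
The innovations $z_t$ are standard normal and independent over time and components.

For $\sigma_w=0$, this is the model of [1], written by conditioning first on the training data and then on the memory. For $m=\infty$, it is the exact GP state space model, with process noise as in [4].

### C. Conditioning of the Memory

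The following example shows that a bound on the kernel does not control the state.

**Example 1.** Let $m=1$, $\mu=0$, $\sigma_w=0$ and $x_0=0$. Let $k_{\mathcal D}(x,x')=\varphi(x)\varphi(x')$, where $\varphi$ is the indicator of $\{0\}\cup\{|x|\ge a\}$. From the state $0$, the model makes a fresh standard normal draw. A draw of modulus below $a$ is followed by the state $0$ and is forgotten. Any other draw is repeated forever. Hence $\sup_t\mathrm E|x_t|\ge a$, where $a$ is arbitrary and $k_{\mathcal D}\le1$.

The proof of [1, Theorem 1] replaces the mean and the covariance in the density of the trajectory by constants. Both depend on the trajectory, and the example shows that this replacement does not give an upper bound. We therefore introduce a second parameter.

**Definition 1.** A GP-ASSM with a causal input is of *class* $(\kappa,\lambda)$, where $\kappa>0$ and $0\le\lambda\le\kappa$, if almost surely
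$$\Gamma_{ss}\le\kappa\qquad\text{and}\qquad[\Gamma_{jl}]_{j,l\in W_s\cup\{s\}}\succeq\lambda I \tag{2}$$
at every step $s$. In statements about a single state $x_t$, only the steps $s<t$ are meant.

Every model covered by [1, Theorem 1] is of class $(k_{\max},0)$. We also need an elementary form of the positive extension of band matrices [11].

**Property 1.** Let $m<\infty$, and let $B$ be a symmetric array whose principal blocks on at most $m+1$ consecutive indices are positive semidefinite. Then there are vectors $\varphi_s\in\mathbb R^{m+1}$ with $\varphi_s^\top\varphi_{s'}=B_{ss'}$ for $|s-s'|\le m$. The vector $\varphi_s$ depends only on the entries with indices at most $s$.

Indeed, the block ending at $s$ is the Gram matrix of some vectors in $\mathbb R^{m+1}$. An orthogonal map carries all but the last of them onto the vectors already chosen. The image of the last one is $\varphi_s$.

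## III. Boundedness of GPDMs

### A. GP State Space Models

The size of the state is governed by
$$\tau_m(t)=\begin{cases}1,&m=0,\\ 4\ln\big(13\min\{t,\,3\kappa/\lambda\}\big),&m=1,\\ \min\{t,\ 1+4m^3\kappa/\lambda\},&2\le m\le\infty.\end{cases}$$

**Theorem 1.** *Consider a GP-ASSM of class $(\kappa,\lambda)$. For every initial state, every component $i$, and all $t\ge1$ and $a\ge0$,*
$$\Pr\Big(|x_{t,i}-\mu_i(\xi_{t-1})|>\sqrt\kappa\,\big(\sqrt{\tau_m(t)}+2a\big)\Big)\le e^{-a^2}. \tag{3}$$
*If $\|\mu\|\le\mu_{\max}$, then for all $p\ge1$,*
$$\big(\mathrm E\|x_t\|^p\big)^{1/p}\le\mu_{\max}+\sqrt{n_x\kappa}\,\big(\sqrt{\tau_m(t)}+2\sqrt p\big). \tag{4}$$
*For $m<\infty$ and $\lambda>0$, these bounds are uniform in time.*

The proof uses the Lyapunov function $V_t=r_{W_t}^\top\Gamma_{W_tW_t}^+r_{W_t}$, with $V_0=0$. Forgetting a transition acts as an orthogonal projection, and we sum the resulting losses as in the theory of products of projections [12].

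**Lemma 1.** *Let $\Gamma_{ss}\le\kappa$ for all $s$. Along every trajectory,*
$$r_t^2\le\kappa(V_t+z_t^2),\qquad V_{t+1}\le V_t+z_t^2. \tag{5}$$
*If $1\le m<\infty$ and (2) holds with $\lambda>0$ for $t\le s<t+m$, then*
$$V_{t+m}\le\Big(1-\frac1M\Big)V_t+2\sum_{s=t}^{t+m-1}z_s^2,\qquad M=\frac{2m^2\kappa}{\lambda}. \tag{6}$$

*Proof.* Choose vectors $\psi_s$ in a Hilbert space with $\langle\psi_s,\psi_{s'}\rangle=\Gamma_{ss'}$ for $|s-s'|\le m$. Let $H_t$ be the span of $\{\psi_s:s\in W_t\}$. Let $w_t\in H_t$ solve $\langle w_t,\psi_s\rangle=r_s$ for $s\in W_t$, so that $\|w_t\|^2=V_t$. The next step shows by induction that $w_t$ exists.

Write the component of $\psi_t$ orthogonal to $H_t$ as $\varsigma_tn_t$ with $\varsigma_t\ge0$. Here $n_t$ is a unit vector, or zero if $\varsigma_t=0$. Then (1) reads $r_t=\langle w_t,\psi_t\rangle+\varsigma_tz_t$. Hence $w_t^+=w_t+z_tn_t$ satisfies $\langle w_t^+,\psi_s\rangle=r_s$ for all $s\in W_t\cup\{t\}$, and $w_{t+1}$ is its orthogonal projection onto $H_{t+1}$. With $d_t=\|w_t^+-w_{t+1}\|$, we obtain
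$$V_{t+1}+d_t^2=\|w_t^+\|^2\le V_t+z_t^2. \tag{7}$$
Since $r_t=\langle w_t^+,\psi_t\rangle$, this proves (5).

For (6), apply Property 1 to $\Gamma-\lambda I$ on the indices in $W_t\cup W_{t+m}$. Take $\psi_s=(\varphi_s,\sqrt\lambda e_s)$ with orthonormal vectors $e_s$. Write $w_t=\sum_{s\in W_t}\alpha_s\psi_s$, so that $V_t\le m\kappa\|\alpha\|^2$. The vector $w_{t+m}$ has no component along $e_s$ for $s<t$. Therefore
$$\lambda\|\alpha\|^2\le\|w_t-w_{t+m}\|^2\le\Big(\sum_{s=t}^{t+m-1}(|z_s|+d_s)\Big)^2\le2m(Z+D),$$
where $Z$ and $D$ are the sums of $z_s^2$ and $d_s^2$ over $t\le s<t+m$. Thus $D\ge V_t/M-Z$. Summing (7) gives $V_{t+m}\le V_t+Z-D$, and (6) follows. ∎

*Proof of Theorem 1.* First let $m\ne1$. We claim that
$$r_{t-1}^2\le\kappa\sum_{s<t}c_sz_s^2$$
with deterministic weights $c_s\in[0,2]$ whose sum is at most $\tau_m(t)$. For $m=0$, this is (5) with $V_{t-1}=0$. For $m\ge2$, iterating (5) gives the weights $c_s=1$, with sum $t$. If $m<\infty$ and $\lambda>0$, we may instead iterate (6) backwards from $V_{t-1}$ and use (5) on the remaining steps, of which there are fewer than $m$. The weights then have sum at most
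$$1+2m\sum_{l\ge0}(1-1/M)^l=1+4m^3\kappa/\lambda .$$
This proves the claim.

The function $F=(\sum_sc_sz_s^2)^{1/2}$ is $\sqrt2$-Lipschitz, and $\mathrm EF\le\sqrt{\tau_m(t)}$. An $L$-Lipschitz function of a standard normal vector exceeds its mean by more than $b$ with probability at most $e^{-b^2/(2L^2)}$ [13, Theorem 5.6]. Taking $b=2a$ gives (3).

Now let $m=1$. Set $Y_t=r_t/\sqrt{\Gamma_{tt}}$, or $Y_t=z_t$ if $\Gamma_{tt}=0$. Then
$$Y_t=\rho_tY_{t-1}+\sqrt{v_t}\,z_t,\qquad v_t=1-\rho_t^2,$$
where $\rho_t=\Gamma_{t,t-1}/(\Gamma_{tt}\Gamma_{t-1,t-1})^{1/2}$, or $\rho_t=0$ if this is undefined. By (2), $v_t\ge\lambda/\kappa$. A Gaussian integral gives
$$\mathrm E\big[e^{Y_t^2/4}\mid\text{past}\big]=\Big(1-\frac{v_t}2\Big)^{-1/2}\exp\frac{(1-v_t)Y_{t-1}^2}{4-2v_t}\le\exp\Big(\frac{Y_{t-1}^2}4+v_t\Big(\frac12-\frac{Y_{t-1}^2}8\Big)\Big).$$
The right side is at most $e^{-\lambda/(2\kappa)}e^{Y_{t-1}^2/4}$ if $Y_{t-1}^2\ge8$, and at most $e^{5/2}<13$ otherwise. Since $\mathrm Ee^{Y_0^2/4}=\sqrt2$, it follows that
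$$\mathrm Ee^{Y_{t-1}^2/4}\le13\sum_{l=0}^{t-1}e^{-l\lambda/(2\kappa)}\le13\min\{t,3\kappa/\lambda\}=e^{\tau_1(t)/4}.$$
Markov's inequality gives (3).

Finally, a variable $A\ge0$ with $\Pr(A>a)\le e^{-a^2}$ satisfies $\mathrm EA^p\le(p/2)^{p/2}$ for $p\ge2$. Minkowski's inequality then gives (4) for $p\ge2$, even with $\sqrt{p/2}$ in place of $\sqrt p$. The case $p=2$ of this stronger bound covers $p\in[1,2]$. ∎

We next give two situations in which $\lambda>0$. In both, the prior mean is bounded, $k\le k_{\max}$, and $1\le m<\infty$.

**Corollary 1.** *If $\sigma_w>0$, then for every causal input, (3) and (4) hold with $\kappa=k_{\max}+\sigma_w^2$ and $\lambda=\sigma_w^2$. In particular, all moments of the state are bounded uniformly in time.*

*Proof.* The kernel $k_{\mathcal D}$ is positive semidefinite, so (2) holds. ∎

**Remark 1.** Implementations often add a jitter $\sigma_w^2I$ to $\Gamma_{WW}$ without adding noise to the draw. This multiplies $z_t$ by a factor in $[0,1]$. Since Lemma 1 holds along every trajectory, the bounds remain valid for all $m\ge1$ with $\min\{t,1+4m^3\kappa/\lambda\}$ in place of $\tau_m(t)$.

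**Corollary 2.** *Let $\sigma_w=0$ and $k(\xi,\xi')=\int e^{\mathrm i\omega^\top(\xi-\xi')}S(\omega)\,d\omega$ with $S$ continuous and positive, as for squared exponential and Matérn kernels. Suppose that the causal input satisfies $\|u_s-u_t\|\ge q>0$ whenever $0<|s-t|\le m$. Then the model is of class $(k_{\max},\lambda)$ for some $\lambda>0$, and all moments of the state are bounded uniformly in time.*

*Proof.* We start with the usual Fourier argument for separated points [14, Ch. 12]. Let $d=n_x+n_u$ and $B=2m\sqrt d/q$, and let $S_{\min}$ be the minimum of $S$ on $[-B,B]^d$. The prior Gram matrix of at most $m+1$ successive points dominates $S_{\min}(2B)^d$ times the matrix with entries
$$\prod_{l=1}^d\frac{\sin B(\xi_s-\xi_t)_l}{B(\xi_s-\xi_t)_l}.$$
This matrix has unit diagonal, and its other entries have modulus at most $\sqrt d/(Bq)=1/(2m)$. Hence the prior Gram matrix dominates $\lambda_1I$ with $\lambda_1=S_{\min}(2B)^d/2$.

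Let $f_W$ and $f_X$ be the values of the prior GP at these points, regarded as fixed, and at the training inputs. The corresponding block of $\Gamma$ satisfies
$$a^\top\Gamma a=\min_b\big\{\operatorname{var}(a^\top f_W-b^\top f_X)+\sigma_n^2\|b\|^2\big\}.$$
Since $\operatorname{var}(b^\top f_X)\le n_{\mathcal D}k_{\max}\|b\|^2$, the triangle and Cauchy–Schwarz inequalities give
$$\lambda_1\|a\|^2\le\operatorname{var}(a^\top f_W)\le(1+n_{\mathcal D}k_{\max}/\sigma_n^2)\,a^\top\Gamma a .$$
This is (2) with a positive $\lambda$. ∎

The mean and the kernel need not be bounded.

**Corollary 3.** *Let $m<\infty$ and $\Gamma_{tt}>0$. Suppose that the correlation array $\Gamma_{st}/\sqrt{\Gamma_{ss}\Gamma_{tt}}$ satisfies (2) with some $\lambda>0$. If*
$$\|\mu(\xi_t)\|\le\gamma\|x_t\|+c,\qquad\Gamma_{tt}\le c(1+\|x_t\|)^{2\beta}$$
*with constants $\gamma,\beta\in[0,1)$ and $c>0$, then $\sup_t\mathrm E\|x_t\|^p<\infty$ for all $p\ge1$.*

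*Proof.* The components of $Y_t=(x_{t+1}-\mu(\xi_t))/\sqrt{\Gamma_{tt}}$ obey (1) for the correlation array. The proof of Theorem 1 uses only (1) and (2), so all moments of $Y_t$ are bounded uniformly in $t$. For $\gamma'\in(\gamma,1)$, Young's inequality gives
$$\|x_{t+1}\|\le\gamma'\|x_t\|+C\big(1+\|Y_t\|^{1/(1-\beta)}\big).$$
Taking $L^p$-norms and iterating proves the claim. ∎

For $m=\infty$, Theorem 1 is not uniform in time. Here, a standard sample-path argument applies to regular kernels. We record it for comparison with finite memory.

**Proposition 1.** *Let $m=\infty$ and $\sigma_w=0$. Let the prior mean be bounded, and let $k$ be bounded and uniformly Hölder continuous. If the causal input satisfies $\|u_t\|\le c(1+\|x_t\|)^q$ for some constants $c,q$, then $\mathrm E\sup_t\|x_t\|^p<\infty$ for all $p\ge1$.*

*Proof.* The trajectory has the law of $x_{t+1}=\mu(\xi_t)+f(\xi_t)$, where $f$ is one sample of the centered GP with kernel $k_{\mathcal D}$. Conditioning does not increase the variance of increments. By Kolmogorov's criterion, $f$ has a continuous version whose suprema over unit cubes have uniformly bounded moments of each order. Summing a high moment over the cubes shows that $A=\sup_\xi\|f(\xi)\|/(1+\|\xi\|)^\epsilon$ has all moments, for each $\epsilon>0$. For small $\epsilon$,
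$$\|x_{t+1}\|\le C+CA(1+\|x_t\|)^{1/2}\le\tfrac12\|x_t\|+C'(1+A^2).$$
Hence $\sup_t\|x_t\|\le\|x_0\|+2C'(1+A^2)$. ∎

### B. GP Nonlinear Output Error Models

The approximated nonlinear output error model of [1] predicts the output $y_{t+1}$ from a regressor $\zeta_t$ of past outputs and inputs.

**Proposition 2.** *Theorem 1 and Corollaries 1 and 2 hold for this model, with $y_t$, $\zeta_t$ and $n_y$ in place of $x_t$, $\xi_t$ and $n_x$.*

*Proof.* The residuals obey (1). The proofs use only that the regressor is known before $z_t$ is drawn and, for Corollary 2, that it contains $u_t$. ∎

## IV. Sharpness of the Bounds

We now show that no term in (4) can be improved.

**Theorem 2.** *Let $0\le m\le\infty$, $0\le\sigma_w^2\le\lambda\le\kappa/2$, $t\ge1$ and $p\ge1$. There is a scalar GP-ASSM of class $(\kappa,\lambda)$, with process noise variance $\sigma_w^2$, mean $\mu=0$ and a bounded causal input, such that*
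$$\big(\mathrm E|x_t|^p\big)^{1/p}\gtrsim\sqrt\kappa\,\big(\sqrt{\tau_m(t)}+\sqrt p\big).$$

We use the zero prior mean and the kernel $k(\xi,\xi')=u^\top u'$ on the ball $\|u\|^2\le\kappa$. Any training inputs are placed at $u=0$. Then $\mu=0$, $k_{\mathcal D}=k$ and $x_{s+1}=r_s$.

By scaling, we assume $\kappa=1+\lambda$, so that $0\le\lambda\le1$. We also assume $m<\infty$, since replacing $m=\infty$ by $\max\{t,2\}$ changes neither the first $t$ steps nor $\tau_m(t)$. By Property 1, applied to $\Gamma-\sigma_w^2I$, inputs in $\mathbb R^{m+1}$ can generate the entries $\Gamma_{ss'}$, $|s-s'|\le m$, of any array that satisfies (2), one row at a time.

### A. Rectification by Feedback

**Definition 2.** A *design* is a centered Gaussian vector $(\hat r_0,\dots,\hat r_{t-1})$ with covariance $\hat\Gamma$ and the following properties.

- (D1) All variances are at most $1+\lambda$.
- (D2) Each block of $\hat\Gamma$ on at most $m+1$ consecutive indices is positive definite and dominates $\lambda I$.
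- (D3) The conditional law of each entry, given all earlier entries, depends only on the last $m$ of them.

An index $s<t-1$ is a *probe* if $\hat r_s$ is independent of all earlier entries.

A design can be lengthened by putting independent $\mathcal N(0,1+\lambda)$ entries in front of it. The next lemma shows that feedback can make all probes contribute with the same sign.

**Lemma 2.** *For each design, there is a causal input for which the model is of class $(1+\lambda,\lambda)$ and*
$$\mathrm Ex_t=\sqrt{2/\pi}\sum_{s\text{ probe}}|\hat\Gamma_{s,t-1}|\big/\hat\Gamma_{ss}^{1/2}.$$
*The input $u_s$ depends only on the signs of $r_0,\dots,r_{s-1}$.*

*Proof.* By (D3), the design obeys (1) for the array $\hat\Gamma$, with independent standard normal innovations $\hat z_s$. Thus $\hat r_{t-1}=\sum_sb_s\hat z_s$ with deterministic coefficients. For a probe, $b_s=\hat\Gamma_{s,t-1}/\hat\Gamma_{ss}^{1/2}$.

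For a probe $s$, choose $\chi_s\in\{\pm1\}$ after step $s$ such that $\chi_sb_sz_s=|b_sz_s|$. For all other indices, set $\chi_s=1$. Let $\Gamma_{ss'}=\chi_s\chi_{s'}\hat\Gamma_{ss'}$. The entries with $s'\le s$ are known before step $s$, because the off-diagonal ones vanish when $s$ is a probe. Sign changes preserve (D1) and (D2), so a causal input generates $\Gamma$.

The variables $\chi_sr_s$ obey the recursion of the design with innovations $\chi_sz_s$. Hence $x_t=r_{t-1}=\sum_sb_s\chi_sz_s$, and taking expectations gives the formula. At a probe, $z_s$ and $r_s$ have the same sign, which proves the last claim. ∎

### B. A Well-Conditioned Process with a Long Response

We need an autoregression of order $n$ with well-conditioned covariance blocks whose impulse response lasts for about $n^3$ steps.

The construction follows the solution of Steklov's problem in [10]. From there we take the spectral factor of a Fejér peak plus a power singularity, and the use of a function with positive real part to bound the covariance from below. In [10], these ideas make an orthonormal polynomial large at one point. Here it has to be small, so we give a complete proof.

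**Lemma 3.** *There are absolute constants $c_0,C_0>0$ such that, for all $n\ge1$ and $\delta\in(0,1]$, there is a stationary autoregression*
$$Y_j=\sum_{l=1}^n\beta_lY_{j-l}+h_0\varepsilon_j=\sum_{l\ge0}h_l\varepsilon_{j-l},$$
*with independent standard normal $\varepsilon_j$, that has the following properties.*

1. *The variance of $Y_j$ is at most $1$.*
2. *The covariance of $(Y_0,\dots,Y_n)$ dominates $c_0\delta I$.*
3. *For $J\ge C_0n^3/\delta$, we have $\sum_{l<J}|h_l|\ge c_0\sqrt{n^3/\delta}$.*

*Proof.* In this proof, $z$ is a complex variable. On the unit circle we write $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and $\langle\cdot\rangle$ is the average over $\theta$. Set $N=n+1$, $L=\lceil n/3\rceil$ and $\eta=\delta/L^2$.

*Step 1: Auxiliary polynomials.* The Fejér kernel $F_j=\sum_{|l|<j}(1-|l|/j)z^l$ has average $1$ and satisfies $0\le F_j\le j$. Moreover, $F_j\ge4j/\pi^2$ for $|\theta|\le\pi/j$. Define
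$$\Omega=F_L+\sum_{j=1}^Lj^{-4/3}F_j=\sum_{|l|<L}\omega_{|l|}z^l .$$
Then $5\ge\omega_0\ge\omega_1\ge\dots\ge0$ and $1\le\Omega\le5L$. Keeping only $F_L$, or only the terms with $j\le\pi/|\theta|$, gives
$$\Omega\gtrsim L\ \text{ for }|\theta|\le\pi/L,\qquad\Omega\gtrsim|\theta|^{-2/3}\ \text{ for }|\theta|\ge\pi/L. \tag{8}$$
By the Fejér–Riesz theorem, $\Omega=|Q|^2$ on the circle, where $Q$ is a real polynomial of degree at most $L-1$ without zeros in the closed unit disc.

Let $A(z)=\omega_0+2\sum_{l=1}^{L-1}\omega_lz^l$. On the circle, $\operatorname{Re}A=\Omega$. Since the $\omega_l$ are monotone, we also have $|(1-z)A|\lesssim1$ there. The function
$$G_0(z)=\eta+(2-z-z^{-1})A(z)+\omega_0(z^{-1}-z)$$
is a real polynomial of degree at most $L$, with $\operatorname{Re}G_0=\eta+|1-z|^2\Omega$ on the circle. Thus $G_0(0)=\langle\operatorname{Re}G_0\rangle\in[2,21]$. The polynomial $G=G_0/G_0(0)$ satisfies $G(0)=1$ and, on the circle,
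$$\operatorname{Re}G\gtrsim\eta+|1-z|^2\Omega,\qquad|G|\lesssim\eta+|1-z|. \tag{9}$$
In particular, $\operatorname{Re}G>0$ on the closed disc.

*Step 2: The filter.* Define
$$P(z)=Q(z)\big(1+G(z)\big)-z^NQ(1/z)\big(1-G(1/z)\big).$$
The first term has degree at most $2L-1\le n$. The second contains only powers between $N-2L+1\ge L$ and $n$, because $G(0)=1$. So $P$ is a real polynomial of degree at most $n$.

Write $P=Q(1+G)(1-S)$. The function $S$ is analytic on the closed disc and vanishes to order at least $L$ at $0$. On the circle, $|S|=|1-G|/|1+G|<1$. By the maximum principle, $P$ has no zeros in the closed disc.

*Step 3: The variance.* On the circle, $1-|S|^2=4\operatorname{Re}G/|1+G|^2$. Therefore
$$\frac1{|P|^2}=\frac{\Pi}{4\Omega\operatorname{Re}G},\qquad\Pi=\frac{1-|S|^2}{|1-S|^2}=1+2\operatorname{Re}\frac S{1-S}.$$
The Fourier coefficients of $\Pi-1$ of order less than $L$ vanish, so $\langle\Pi\Omega\rangle=\omega_0$.

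By (8) and (9), we have $\Omega^2\operatorname{Re}G\gtrsim L^2\eta=\delta$ for $|\theta|\le\pi/L$. For all other $\theta$, we have $\Omega^2\operatorname{Re}G\gtrsim\Omega^3\theta^2\gtrsim1$. Hence $|P|^{-2}\lesssim\Pi\Omega/\delta$, and $\langle|P|^{-2}\rangle\le C_1/\delta$ with an absolute constant $C_1$.

Set $\tilde P=\sqrt{C_1/\delta}\,P$ and $\sum_lh_lz^l=1/\tilde P(z)$. The resulting process is an autoregression of order at most $n$ with spectral density $|\tilde P|^{-2}$. This proves the first property.

*Step 4: The covariance blocks.* Let $P^\sharp(z)=z^NP(1/z)$, $b=P^\sharp/P$ and $f=(G-1)/(G+1)$. Both $b$ and $f$ are analytic on the closed disc. On the circle, $|b|=1$, $|f|<1$ and $b/|P|^2=z^N/P^2$. Thus the weight
$$w=\frac{1-|f|^2}{|P-fP^\sharp|^2}=\frac1{|P|^2}+2\operatorname{Re}\frac{z^Nf}{P^2(1-fb)}$$
has the same Fourier coefficients as $|P|^{-2}$ up to order $n$. On the circle, direct expansion gives
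$$(1+G)(P-fP^\sharp)=4QG+2z^N\overline Q\,(\overline G-G),$$
which has modulus at most $8|Q||G|$. Using (9) and $\eta\Omega\le5$, we obtain
$$w\ge\frac{\operatorname{Re}G}{16\,\Omega|G|^2}\gtrsim\frac{\eta+|1-z|^2\Omega}{\eta^2\Omega+|1-z|^2\Omega}\gtrsim1 .$$
Consequently,
$$\operatorname{var}\sum_{j=0}^na_jY_j=\frac\delta{C_1}\Big\langle\Big|\sum_{j=0}^na_jz^j\Big|^2w\Big\rangle\gtrsim\delta\|a\|^2,$$
which is the second property.

*Step 5: The response.* Let $T=n^3/\delta$. Since $|P(1)|=2|Q(1)G(1)|\lesssim\sqrt L\,\eta$, we have $|\tilde P(1)|\lesssim T^{-1/2}$. On the circle, $|\tilde P|\lesssim\sqrt{n/\delta}$. Bernstein's inequality $\max|\tilde P'|\le n\max|\tilde P|$ then gives $|\tilde P'|\lesssim\sqrt T$ on the closed disc.

For $\rho=1-1/(2T)$, it follows that $|\tilde P(\rho)|\lesssim T^{-1/2}$, and so $\sum_l|h_l|\rho^l\gtrsim\sqrt T$. Since $\sum_lh_l^2\le1$, the Cauchy–Schwarz inequality gives
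$$\sum_{l\ge J}|h_l|\rho^l\le\frac{\rho^J}{\sqrt{1-\rho^2}}\le e^{-J/(2T)}\sqrt{2T}.$$
For large $C_0$, this proves the third property. ∎

### C. Proof of Theorem 2

The array $\Gamma=(1+\lambda)I$ gives $x_t\sim\mathcal N(0,1+\lambda)$, whose $L^p$-norm is $\gtrsim\sqrt p$. This settles all cases with $\tau_m(t)\lesssim1$, including $m=0$ and $t=1$. In the other cases, it suffices to find an input with $\mathrm E|x_t|\gtrsim\sqrt{\tau_m(t)}$ and to take the better of the two inputs.

*1) Memory one.* Let $t_0=\lfloor\min\{t,1/\lambda\}\rfloor$ and $a=\sqrt{\ln t_0}$. Use $\Gamma_{ss}=1+\lambda$ throughout. Use $\Gamma_{s,s-1}=0$ until one of the draws $r_{t-t_0},\dots,r_{t-1}$ exceeds $a$, and $\Gamma_{s,s-1}=1$ afterwards. Both choices satisfy (2).

Before the switch, the draws are independent, and each exceeds $a$ with probability $\gtrsim1/t_0$. So one of the $t_0$ draws exceeds $a$ with probability $\gtrsim1$. After that, the conditional mean shrinks by the factor $1/(1+\lambda)$ per step, and $(1+\lambda)^{-t_0}\ge e^{-1}$. Hence $\mathrm E|x_t|\gtrsim\sqrt{\ln t_0}$. This suffices, because $\tau_1(t)\lesssim1+\ln t_0$.

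From now on, let $m\ge2$, so that $\tau_m(t)\lesssim\min\{t,m^3/\lambda\}$. All variables $g_s$, $g'_j$ and $\nu_s$ below are independent and standard normal.

*2) Short horizons.* Let $l=\min\{m,t-1\}$. Take $l$ probes $g_s+\sqrt\lambda\nu_s$, $0\le s<l$, followed by the entry
$$\frac1{\sqrt2}\Big(l^{-1/2}\sum_{s<l}g_s+g'_0\Big)+\sqrt\lambda\,\nu_l .$$
This vector has at most $m+1$ entries, each of variance $1+\lambda$. Its covariance is $\lambda I$ plus a positive definite matrix, so it is a design. We lengthen it to $t$ entries. Lemma 2 gives
$$\mathrm Ex_t\gtrsim\sqrt{\min\{m,t-1\}}. \tag{10}$$

*3) A design for long horizons.* We interleave the process of Lemma 3 with probes that reveal part of its innovations. If $\lambda$ is not small, each value is repeated to improve the conditioning.

Let $R_0=\lceil2/c_0\rceil$. Set $R=1$ if $R_0\lambda\le1$, and $R=R_0$ otherwise. Let $m'=m-R+1$. Choose an integer $n$ and a number $\delta>0$ with
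$$1\le n\le\frac{m'}{2R},\qquad\min\{1,R_0\lambda\}\le\delta\le1. \tag{11}$$
In both cases, $c_0\delta/2\ge\lambda/R$. If no such $n$ exists, then $m<3R_0$ and $\lambda>1/R_0$, so that $\tau_m(t)\lesssim1$ and we are done.

Let $t_j=\lfloor jm'/n\rfloor$. Then $t_{j+n}-t_j=m'$ and $t_{j+1}-t_j\ge\lfloor m'/n\rfloor\ge2R$. *Block* $j$ consists of the indices $t_j,\dots,t_j+R-1$. *Gap* $j$ consists of the indices between blocks $j-1$ and $j$, and its size satisfies $l_j\gtrsim m/n$.

Draw $(Y_0,\dots,Y_{n-1})$ from the stationary law in Lemma 3, independently of all other variables. For $j\ge n$, continue the autoregression with the standard normal innovations
$$\varepsilon_j=\frac1{\sqrt2}\Big(l_j^{-1/2}\sum_{s\in\text{gap }j}g_s+g'_j\Big).$$
Let $\bar\nu_j$ be the average of $\nu_s$ over block $j$, and define
$$\hat r_s=\begin{cases}g_s+\sqrt\lambda\,\nu_s,&s\text{ in a gap},\\ Y_j+\sqrt\lambda\,(\nu_s-\bar\nu_j),&s\text{ in block }j.\end{cases}$$
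Stop at the first entry of block $n+J-1$, where $J=\lceil C_0n^3/\delta\rceil$. Every index in a gap is a probe, and (D1) holds.

To verify (D2), note that the distance between blocks $j$ and $j+n+1$ is at least $m'+R+1=m+2$. Thus $m+1$ consecutive indices meet at most $n+1$ blocks. Let the vector $a$ be supported on such indices, and let $A_j$ be its sum over block $j$.

The variables $\nu_s$ contribute $\lambda(\|a\|^2-\sum_jA_j^2/R)$ to the variance of $\sum_sa_s\hat r_s$. The initial values and the variables $g'_j$ contribute at least half of the variance of $\sum_jA_jY_j$, since $g'_j$ carries half of the variance of $\varepsilon_j$. Hence
$$\operatorname{var}\sum_sa_s\hat r_s\ge\lambda\|a\|^2+\Big(\frac{c_0\delta}2-\frac\lambda R\Big)\sum_jA_j^2\ge\lambda\|a\|^2 .$$
If $\lambda=0$, then $R=1$, and zero variance forces $a$ to vanish first on the blocks and then on the gaps. This proves (D2).

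Property (D3) is trivial for probes and for the blocks $j<n$, which end before index $m$. For $j\ge n$, subtract $\sum_l\beta_lY_{j-l}$ from the entries of block $j$. These differences and the entries of gap $j$ are jointly independent of all entries before gap $j$. Moreover, $Y_{j-l}$ is the average of block $j-l$. So the conditional law of an entry of block $j$ involves only indices from $t_{j-n}=t_j+R-1-m$ on. This proves (D3).

*4) Choice of the parameters.* For $j\ge n$, the covariance of the last entry with a probe in gap $j$ is $h_{n+J-1-j}/\sqrt{2l_j}$. Let $H=mn^2/\delta$. The design has length at most $C_2H$ with an absolute constant $C_2$. For $t\ge C_2H$, we lengthen it to $t$ entries, and Lemmas 2 and 3 give
$$\mathrm Ex_t\gtrsim\sqrt{m/n}\,\sum_{l<J}|h_l|\gtrsim\sqrt H .$$

Start with $n=\delta=1$, increase $n$ as far as (11) allows, and then decrease $\delta$. The value $H$ starts at $m$ and jumps by factors of at most $4$. It reaches a value $\gtrsim m^3/\lambda$, or grows without bound if $\lambda=0$. For $t\ge C_2m$, we can therefore choose $H\le t/C_2$ with $H\gtrsim\min\{t,m^3/\lambda\}$. For $2\le t<C_2m$, (10) gives $\mathrm Ex_t\gtrsim\sqrt t$. ∎

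### D. Autonomous and Open-Loop Models

The inputs above depend on the history. In the noise-free setting of [1], this history can be stored in the state, so that no feedback is needed.

**Theorem 3.** *Let $\sigma_w=\lambda=0$ and $1\le m\le\infty$, so that $\tau_1(t)=4\ln(13t)$ and $\tau_m(t)=t$ for $m\ge2$. Consider scalar models with zero prior mean.*

1. *For each $t\ge1$, there is a $C^\infty$ kernel $k\le1$ on $\mathbb R$ such that the autonomous GP-ASSM with $x_0=0$ satisfies $\mathrm E|x_t|\gtrsim\sqrt{\tau_m(t)}$.*
2. *There is a single $C^\infty$ kernel $k\le1$ on $\mathbb R^2$ such that the open-loop input $u_t=t$ gives $\mathrm E|x_t|\gtrsim\sqrt{\tau_m(t)}$ for infinitely many $t$. If $m<\infty$, the model with the same kernel and input but infinite memory satisfies $\sup_{x_0}\mathrm E\sup_{t\ge1}|x_t|^p<\infty$ for all $p\ge1$.*

*Proof.* Take the input from the proof of Theorem 2 that gives $\mathrm E|r_{t-1}|\gtrsim\sqrt{\tau_m(t)}$, with $\kappa=1$. At step $s$, it is a vector $v(b)$ of norm at most $1$ that depends only on the word $b=(\mathbf 1\{r_j>a\})_{j<s}$. Here $a=0$ for $m\ge2$. Almost surely, no draw equals $0$ or $a$.

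For $\epsilon\in(0,1)$, let $K^0$ and $K^1$ be the parts below and above $a$ of the set
$$\{r:\ \epsilon\le|r|\le1/\epsilon,\ |r-a|\ge\epsilon\}.$$
Assign distinct positive integer powers $\gamma(b)$ of $\epsilon^3$ to the words of length at most $t-2$. Set $\gamma(b)=1$ for the words of length $t-1$. For words of length less than $t$, define $I(\emptyset)=\{0\}$ and $I(bj)=\gamma(b)K^j$. These sets are compact and pairwise disjoint.

Choose a smooth, compactly supported map $\varphi$ with $\|\varphi\|\le1$ and $\varphi=\gamma(b)v(b)$ on $I(b)$. Let $k(x,x')=\varphi(x)^\top\varphi(x')$, and place any training inputs outside the support of $\varphi$.

Multiplying the vectors $\psi_s$ in the proof of Lemma 1 by positive factors multiplies the draws by the same factors and leaves $w_s$ unchanged. Drive the controlled and the autonomous model with the same innovations. If $r_0,\dots,r_{t-2}\in K^0\cup K^1$, induction shows that at each step $s<t$ the autonomous state lies in $I(b)$ for the current word $b$. Then $x_t=r_{t-1}$. The probability of this event tends to $1$ as $\epsilon\to0$, which proves the first claim.

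For the second claim, divide time into epochs of lengths $2^j$, $j\ge j_0$, where $2^{j_0}\ge m$ if $m$ is finite. In each epoch, use the map $\varphi$ constructed for its length, with the argument replaced by $0$ at the first step. For finite $m$, let these maps take values alternately in two orthogonal copies of $\mathbb R^{m+1}$. For $m=\infty$, use mutually orthogonal spaces. Earlier epochs then have no effect in (1).

Let $\varphi_s$ be the map used at step $s$. Let $B$ be a smooth function with $0\le B\le B(0)=1$ and support in $(-1/2,1/2)$. Take the kernel with the feature map
$$\Phi(x,u)=\sum_{s\ge0}B(u-s)\varphi_s(x),$$
and place any training inputs at $u=-1$. The epoch of length $2^j$ ends before time $2^{j+1}$, which gives the lower bound.

For finite $m$, the map $\Phi$ takes values in the unit ball of $\mathbb R^{2m+2}$. With infinite memory, the model is $x_{t+1}=g^\top\Phi(\xi_t)$ for one standard normal vector $g$. Hence $\sup_{t\ge1}|x_t|\le\|g\|$. ∎

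**Remark 2.** The first claim contradicts the bounds in [1, Theorem 1 and Corollary 3] for every $m\ge1$. The second shows that the supremum over time can be infinite. It also shows that boundedness for $t\ge1$ does not pass from the exact model to its approximations, contrary to [1, Theorem 3].

## V. Case Study

Two analytical case studies show what the results mean for the squared exponential kernel.

### A. Open-Loop

The predator–prey study in [1] uses squared exponential kernels, no process noise, and the input $u_t=[\cos(0.02\pi t);\sin(0.02\pi t)]$. For $0<|s-t|\le99$, we have $\|u_s-u_t\|\ge2\sin(0.01\pi)$.

For any bounded prior mean, Corollary 2 therefore gives time-uniform sub-Gaussian tails for $1\le m\le99$. This holds for all training sets, length scales and initial states. Theorem 1 covers $m=0$, and Proposition 1 covers $m=\infty$. Thus all three models simulated there, with $m=0$, $10$ and $\infty$, have bounded moments of every order.

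### B. Closed-Loop

The excitation condition in Corollary 2 cannot be dropped, even if the input takes only finitely many values.

**Proposition 3.** *Let $n_x=n_u=1$, $\mu=0$, $\sigma_w=0$ and $k_{\mathcal D}(\xi,\xi')=e^{-\|\xi-\xi'\|^2/2}$. For each $1\le m<\infty$, there is a causal input with values in $\{0,\dots,m+1\}$ such that $\sup_t\mathrm E|x_t|=\infty$.*

Under the same control law, the models with memory $0$ and $\infty$ have bounded moments, by Theorem 1 and Proposition 1.

*Proof.* Fix a level $\ell\ge1$. We construct a controller that, after any history, almost surely achieves $x_t\ge\ell$ for all large $t$. This suffices: run it until a deterministic time at which $\Pr(x_t\ge\ell)\ge1/2$, then increase $\ell$ by one and continue.

The matrix $[e^{-(i-j)^2/2}]_{0\le i,j\le m+1}$ dominates $\lambda I$ for some $\lambda>0$. By Schur's product theorem, the kernel
$$k_{\mathcal D}(\xi,\xi')-\lambda\mathbf 1\{u=u'\}e^{-(x-x')^2/2}$$
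is positive semidefinite on $\mathbb R\times\{0,\dots,m+1\}$. This has three consequences.

- Blocks with distinct inputs satisfy (2) with $\kappa=1$.
- If the current input does not occur in the memory, the conditional variance is at least $\lambda$.
- If it occurs once, at a state at distance $\Delta$, the conditional variance is at least $\lambda(1-e^{-\Delta^2})$.

The controller makes repeated attempts. In an attempt, it cycles through the inputs $1,\dots,m+1$ for at least $m$ steps, until a time $s$ with $V_s\le4mM$. This time is almost surely finite, since above that level (6) gives an expected decrease of at least $2m$ in $m$ steps. At time $s$, it uses the next input of the cycle. From time $s+1$ on, it uses $u_t=0$ as long as $x_t\ge\ell$, and otherwise starts a new attempt. It remains to show that each attempt lasts forever with a conditional probability that is bounded below.

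Let $\Delta_t=x_{t+1}-x_t$, and let $\epsilon\in(0,1/2)$ be small. The constants $C$ may depend on $\ell$ and $m$, but not on $\epsilon$ or on the history. The states $x_{s+1}$ and $x_{s+2}$ have conditional variances in $[\lambda,1]$, and conditional means of modulus at most $\sqrt{V_s}$ and $\sqrt{V_{s+1}}$. So, with probability bounded below in terms of $\ell$, $m$ and $\epsilon$,
$$x_{s+1}\in[\ell+1,\ell+2],\qquad0<|\Delta_{s+1}|\le\epsilon .$$
On this event, (5) gives successively $|z_s|\le C$, $|z_{s+1}|\le C$ and $V_{s+2}\le C$. We condition on it.

Let $m=1$ and $h=1/(5(\ell+3))$. For $t\ge s+2$, as long as $\sum_{j=s+1}^{t-1}|\Delta_j|\le h$, equation (1) gives
$$\mathrm E\big[|\Delta_t|\mid\text{past}\big]\le\tfrac12|x_t|\Delta_{t-1}^2+\sqrt{2/\pi}\,|\Delta_{t-1}|\le0.9\,|\Delta_{t-1}| .$$
The sum, stopped when it first exceeds $h$, has mean at most $10\epsilon$. For $\epsilon\le h/20$, it never exceeds $h$ with probability at least $1/2$. In that case the attempt lasts forever.

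Let $m\ge2$ and $q_t=\Delta_t/\Delta_{t-1}$. If some $\Delta_t$ vanishes, the state stays constant, so we may disregard this case. We realize the vectors $w_t$ and $w_t^+$ of Lemma 1 as functions in the reproducing kernel Hilbert space of $k_{\mathcal D}$. The first two $x$-derivatives of such a function are bounded by twice its norm.

Since $w_{s+2}$ interpolates step $s+1$, the conditional mean of $q_{s+2}$ is a difference quotient of $w_{s+2}$ and has modulus at most $C$. Its conditional variance lies in $[\lambda/2,1]$. Thus, with probability bounded below, $|q_{s+2}|\le1/4$ and $V_{s+3}\le C$. By Markov's inequality and a union bound, with conditional probability at least $1/2$ we also have
$$\sum_{j=s+3}^tz_j^2\le4(t-s)^3\qquad\text{for all }t\ge s+3 .$$

While the attempt lasts and $t\ge s+3$, the function $w_t^+(\cdot,0)$ interpolates the steps $t-2$, $t-1$ and $t$. Both $q_{t-1}$ and $q_t$ are difference quotients of it. By (7),
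$$|q_t-q_{t-1}|\le C(t-s)^{3/2}\big(|\Delta_{t-1}|+|\Delta_{t-2}|\big).$$
Since $\sum_jj^{3/2}2^{-j}<\infty$, induction gives $|q_t|\le1/2$ and $|\Delta_t|\le\epsilon2^{-(t-s-1)}$ for all $t\ge s+2$, provided that $\epsilon$ is small. Hence $|x_t-x_{s+1}|\le2\epsilon<1$, and the attempt lasts forever. ∎

### C. Discussion

A longer memory lowers the variance of a single prediction [1, Proposition 3], but it raises the worst-case size of the state. For $m\ge2$ and $0<\lambda\le\kappa/2$, the long-run worst case is of order $\kappa m^{3/2}/\sqrt\lambda$, and it is reached after about $m^3\kappa/\lambda$ steps. The jitter that is usually added for numerical reasons thus also provides a boundedness guarantee, and Theorem 2 identifies the best guarantee in terms of $\kappa$, $\lambda$ and $m$.

The lower bounds describe the worst case over kernels and inputs, and a specific model can behave much better. For $\lambda>0$, our extremal inputs depend on the history, and we do not claim sharpness for $\lambda>\kappa/2$. We also leave open whether a noise-free model with a fixed squared exponential kernel and finite $m\ge1$ is bounded under a constant input or a linear state feedback.

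## Conclusion

In this article, we determined the worst-case moments of approximated Gaussian process dynamical models up to absolute constants. A bounded mean and a bounded kernel allow growth of order $\sqrt{\ln t}$ for memory one and $\sqrt t$ for every longer memory. A lower bound on the eigenvalues of the Gram matrices stops this growth for every finite memory and gives sub-Gaussian tails. Such a bound follows from process noise under arbitrary feedback, or from exciting inputs for standard kernels. The boundedness results extend to output error models and to unbounded means and kernels.
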